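# The Approximation Threshold for Core Membership in Constrained Bipartite $b$-Matching Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Vazirani asked whether some mathematical structure produces the core imputations of bipartite $b$-matching games that do not come from optimal dual solutions. We give a quantitative answer. For the constrained game, in which each edge is matched at most once, on graphs of maximum degree at most $\Delta$, we prove:

1. Every core imputation is supported by a feasible dual solution that charges each agent at most $(1+o(1))\ln\Delta/\ln\ln\Delta$ times her profit. This bound is sharp, including its leading constant.
2. For every sufficiently large fixed $\Delta$, it is NP-hard to distinguish an imputation that some coalition can improve by a factor $\Omega(\ln\Delta/\ln\ln\Delta)$ from a core imputation. Hence, unless NP = co-NP, no efficiently verifiable certificate possessed by all core imputations beats the worst-case guarantee of the dual by more than a constant factor.
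3. Optimal dual solutions produce the entire core, for all non-negative weights, exactly when the graph and its capacities contain no cycle of a certain kind.

The unconstrained game behaves differently. Once the implied edge bounds are added to its LP, the sharp factor in the first statement is 2, and a gap of $6/5$ is NP-hard to detect.

## 1 Introduction

By the theorem of Shapley and Shubik [SS71], the core of the assignment game is the set of optimal solutions to a dual LP. Thus each core imputation comes with a short explanation of why none of the exponentially many coalitions secedes. When agents may be matched several times, optimal dual solutions still yield core imputations, but no longer all of them [Sot92, SLG01, Vaz22a]. The main open question of [Vaz22a] asks where the others come from, and whether some structure produces them.

Core membership is co-NP-complete for both versions of the bipartite $b$-matching game [BKPW18, GTV25], so an exact, efficiently verifiable explanation is unlikely. This leaves a wide range of possibilities. The remaining imputations might have nothing to do with duality. Alternatively, a hierarchy of stronger LPs might describe them to any desired accuracy. We show that neither is the case, the second under the assumption P $\ne$ NP.

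The tennis club of [EK01, Vaz22a] is a convenient setting. Women and men form mixed doubles teams. Team $ij$ earns $w_{ij}$, player $i$ can play $b_i$ times, and in the constrained game a team plays at most once. A dual solution acts as a price list. It offers the two members of each possible team fees that together cover the team's earnings, and it bounds what each player could collect by choosing partners freely at these fees. We call this bound her *charge*. If no charge exceeds $\lambda$ times the player's actual profit, then no coalition can multiply its profit by more than $\lambda$ by seceding.

We study three questions for the constrained game.

1. For which graphs and capacities does every core imputation have a price list with $\lambda=1$?
2. In general, how large a $\lambda$ can a core imputation require?
3. Can a structure other than the dual certify a better factor?

The first answer is a forbidden cycle (Theorem 1). Non-dual core imputations occur, for some weights, exactly when a player with more possible partners than capacity lies on a cycle whose other players can all play at least twice.

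For the other two answers, write
$$\Phi(t)=\frac{\ln t}{\ln\ln t}.$$
The answer to the second question is $(1+o(1))\Phi(\Delta)$ for graphs of maximum degree at most $\Delta$ (Theorems 2 and 3). The upper bound holds for all weights and capacities. It gives a polynomial time algorithm that estimates, within this factor, how much the most dissatisfied coalition gains by seceding.

Our main result answers the third question. Improving this estimate by more than a constant factor is NP-hard (Theorem 4). The hardness holds even when one of the two cases to be distinguished is exact membership in the core. Consequently, unless NP = co-NP, any class of efficiently verifiable certificates that covers the whole core must also accept imputations that a coalition can improve by a factor $\Omega(\Phi(\Delta))$ (Corollary 2). In this worst-case sense, and up to a constant factor, the best available structure is the dual itself.

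For the unconstrained game we add to the LP the bounds on edges that the vertex capacities imply. Its dual then supports every core imputation within a factor of 2, which is sharp (Theorem 5). Some constant loss is unavoidable unless P = NP (Theorem 6).

## 2 Related Works

Owen [Owe75] derived core imputations from dual solutions for linear production games. For the constrained game, the imputations so obtained are the totals of the pairwise stable payoffs of Sotomayor [Sot92], who showed that the core can be larger. Sánchez-Soriano et al. [SLG01] treated the unconstrained game, also called the transportation game. The two sets are known to agree when all agents on one side have capacity one [BHIM10]. When no capacity is below the degree, the constrained game is the graph game of Deng and Papadimitriou [DP94] with non-negative weights. Theorem 1 covers both cases.

Biró et al. [BKPW18] proved that core membership in the constrained game is co-NP-complete, already for capacities 3 and unit weights. For capacities at most 2 it is in P, and the core has a compact extended formulation [BKPW18, SV24]. Gangam, Taherijam and Vazirani [GTV25] proved co-NP-completeness for the unconstrained game. These results concern exact membership; see also the survey [BBJ+23]. The approximate cores of [Vaz22b, XLF21] use the same multiplicative measure as we do, but their purpose is to find one good imputation when the core is empty. We know of no earlier work that determines the approximability of core membership in these games.

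Several of our techniques have earlier sources.

- The LP of Lemma 1 adds capacities to Charikar's LP for densest subgraph [Cha00].
- Splitting a graph into logarithmically many scales goes back to Pyber's work on regular subgraphs [Pyb85]. The instance of Theorem 3 adapts the graphs without regular subgraphs of Pyber, Rödl and Szemerédi [PRS95]; see [CJMM24] for recent variants.
- Reductions in which a cheating solution profits from only a few of many scales were used for unique coverage [DFHS08, GL17]. Our hash functions play the role of Feige's partition systems [Fei98].
- Lemma 4 is a statement of parallel repetition type [Raz98, DS14]. We need a version in which provers may give many answers to one question and may answer only a tiny fraction of the questions. We prove it directly, by a change of measure in the spirit of Tyagi and Watanabe [TW20].

## 3 The Core of the Constrained Bipartite $b$-Matching Game

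### 3.1 Definitions and Preliminary Facts

This subsection applies to both games. An instance $I$ consists of a simple bipartite graph $G=(U,V,E)$, weights $w\ge0$ on its edges, and positive integer capacities $b$ on the set of agents $N=U\cup V$. We call $U$ the women and $V$ the men. Put $d_{ij}=1$ in the *constrained* game and $d_{ij}=\min(b_i,b_j)$ in the *unconstrained* game. For a vector $x$ and a set $S$, we write $x(S)=\sum_{i\in S}x_i$. The set of edges at $i$ is $\delta(i)$.

**Definition 1.** A *fractional $b$-matching* is a vector $f$ on $E$ with $0\le f\le d$ and $f(\delta(i))\le b_i$ for all $i$. It is a *$b$-matching* if it is integral. The *worth* $p(S)$ of a coalition $S\subseteq N$ is the maximum of $w\cdot f$ over the $b$-matchings of $G[S]$. An *imputation* is a vector $x\in\mathbb R_+^N$ with $x(N)=p(N)$.

By total unimodularity, every fractional $b$-matching of $G[S]$ has weight at most $p(S)$.

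**Definition 2.** The *blocking factor* $\beta(x)$ of $x\in\mathbb R_+^N$ is the least $\beta\ge 0$ such that $p(S)\le\beta x(S)$ for all $S$, or $\infty$ if there is none. We call $x$ *safe* if $\beta(x)\le1$. The *core* $C(I)$ is the set of safe imputations.

The dual of the $b$-matching LP has a variable $u_i$ for each agent and a variable for each edge. Following [Vaz22a], we split the variable of edge $ij$ into a part $c_{ij}$ belonging to $i$ and a part $c_{ji}$ belonging to $j$.

**Definition 3.** A *split dual solution* is a pair $(u,c)\ge0$ satisfying
$$u_i+u_j+c_{ij}+c_{ji}\ge w_{ij}\qquad\text{for all } ij\in E. \tag{1}$$
Its *charge* to $i$ is $b_iu_i+\sum_jd_{ij}c_{ij}$. Let $D(I)$ be the set of imputations that are charge vectors of split dual solutions. The *dual factor* $\lambda(x)$ of $x\in\mathbb R_+^N$ is the least $\lambda\ge0$ for which some split dual solution satisfies
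$$b_iu_i+\sum_jd_{ij}c_{ij}\le\lambda x_i\qquad\text{for all } i\in N, \tag{2}$$
or $\infty$ if there is none.

The charges add up to the dual objective, which is at least $p(N)$. So $D(I)$ comes precisely from the optimal dual solutions, and an imputation $x$ lies in $D(I)$ if and only if $\lambda(x)\le1$. The number $\lambda(x)$ is the optimum of an LP of polynomial size.

**Definition 4.** A *fractional coalition* is a pair $(y,f)\in\mathbb R_+^N\times\mathbb R_+^E$ with $f_{ij}\le d_{ij}\min(y_i,y_j)$ for every edge and $f(\delta(i))\le b_iy_i$ for every agent.

**Lemma 1.** *For $t\ge0$, we have $\lambda(x)\le t$ if and only if $w\cdot f\le t\,(x\cdot y)$ for every fractional coalition $(y,f)$. In particular, $\beta(x)\le\lambda(x)$.*

*Proof.* Apply Farkas' lemma to (1) and (2) with $\lambda=t$, using multipliers $f$ and $y$. The column of $u_i$ gives $f(\delta(i))\le b_iy_i$, and the column of $c_{ij}$ gives $f_{ij}\le d_{ij}y_i$. For the last claim, take for $y$ the indicator vector of $S$ and for $f$ an optimal $b$-matching of $G[S]$. ∎

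The next lemma lets us build examples from vectors that are not imputations. For the unconstrained game, the construction is essentially that of [GTV25].

**Lemma 2.** *Given an instance $I$ and $x\in\mathbb R_+^N$, one can construct an instance $I'$ of the same game and an imputation $x'$ of $I'$ such that:*

1. *$\beta(x')\ge\beta(x)$ and $\lambda(x')\ge\lambda(x)$;*
2. *if $x$ is safe, then $x'\in C(I')$.*

*For rational data, the time is polynomial in the input size and $b(N)$. In the constrained game, $I'$ has $2b(N)$ new agents, each of degree and capacity at most 3. Each old agent $i$ keeps her capacity and gains $b_i$ neighbors.*

*Proof.* The instance $I$ will be an induced sub-instance of $I'$, and $x'$ will extend $x$. This gives the first claim, using Lemma 1 for $\lambda$. For the second, we need only check coalitions containing a new agent. Let $W$ exceed all entries of $w$ and $x$.

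*Constrained game.* Let $B=b(N)$. Add a path $P$ on $2B$ new agents of capacity 3, alternating between the two sides, with edges of weight $W'=2B^2W$. Join each old agent $i$ by edges of weight $W$ to $b_i$ agents of $P$ on the opposite side, using no agent of $P$ twice. Every edge outside the path has an old end and weight at most $W$. Hence
$$p(S\cup P)=(2B-1)W'+Wb(S)\qquad\text{for all }S\subseteq N.$$
Divide the amount $p(N\cup P)-x(N)$, which is at least $(2B-1)W'$, equally among $P$.

The coalition $S\cup P$ receives $p(N\cup P)-x(N\setminus S)\ge p(S\cup P)$. A coalition containing $k$ agents of $P$, with $0<k<2B$, has worth at most $(k-1)W'+BW$. It receives at least
$$kW'\Bigl(1-\frac1{2B}\Bigr)\ge(k-1)W'+\frac{W'}{2B}=(k-1)W'+BW .$$

*Unconstrained game.* We may assume that $U$ and $V$ are non-empty. Add an agent $r_U$ of capacity $b(U)$, joined to all of $U$ by edges of weight $W$, and pay it $Wb(U)-x(U)$. Add $r_V$ symmetrically. The new game has worth $Wb(N)$, so this is an imputation.

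If $r_U\in S$, then $r_U$ and $S\cap U$ together receive at least $Wb(S\cap U)$. This amount bounds the total weight of the matched edges that meet $S\cap U$. The same holds for $r_V$ and $V$. If $S$ contains at least one new agent, these bounds account for every edge of $S$. ∎

### 3.2 The first question: When the dual produces the entire core

In the rest of Section 3, and in Section 4, the game is the constrained one.

**Definition 5.** A cycle of $G$ is *bad* if it contains an agent $i$ with $b_i<\deg(i)$ such that all its other agents have capacity at least 2.

**Theorem 1.** *Fix $G$ and $b$. In the constrained game,*
$$C(I)=D(I)\text{ for all }w\ge0\iff G\text{ has no bad cycle}.$$

*Proof.* $(\Rightarrow)$ Suppose that $Q$ is a shortest bad cycle, with special agent $i$. It has no chord at $i$, so $i$ has a set $T$ of $b_i-1$ neighbors outside $Q$. Give weight 1 to the edges of $Q$ and to the edges from $i$ to $T$, and weight 0 to all others. Let $x_i=b_i-1$, let $x=1$ on the path $Q-i$, and let $x=0$ elsewhere.

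Consider a coalition with $m\ge1$ agents of $Q-i$. It can use at most $m-1$ edges of this path and, if it contains $i$, at most $b_i$ edges at $i$. A coalition with no agent of $Q-i$ gains only from the edges between $i$ and $T$. Hence $x$ is safe. All the unit-weight edges except one edge of $Q$ at $i$ form a $b$-matching of weight $x(N)$. So $x\in C(I)$.

Now put $y=2$ on $T\cup\{i\}$ and $y=1$ on $Q-i$. Put $f=2$ on the edges from $i$ to $T$ and $f=1$ on $Q$, and let all other entries be zero. This is a fractional coalition with $w\cdot f=x\cdot y+1$. By Lemma 1, $x\notin D(I)$.

$(\Leftarrow)$ Let $x\in C(I)$, and let $M$ be a maximum weight $b$-matching that is maximal under inclusion. Write $M[S]$ for its edges inside $S$. We have $x(S)\ge w(M[S])$ for all $S$, with equality for $N$. By the max-flow min-cut theorem, each edge $ij\in M$ has shares $s_{ij},s_{ji}\ge0$ such that $s_{ij}+s_{ji}=w_{ij}$ and $x_i=\sum_js_{ij}$ for all $i$. This step also appears in [BKPW18].

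Call $i$ *binding* if $\deg_M(i)=b_i<\deg(i)$. For binding $i$, let $u_i$ be her smallest share, and let $e_i\in M$ be an edge attaining it. For the other agents put $u_i=0$. Put $c_{ij}=s_{ij}-u_i$ on $M$ and $c=0$ elsewhere. The charges equal $x$, and (1) holds on $M$. It remains to prove $u_i+u_j\ge w_{ij}$ for each edge $ij\notin M$.

If $i$ is not binding, then she is unsaturated, since she has an edge outside $M$. In this case let $A_i$ be her component in $(N,M)$. If $i$ is binding, let $A_i$ be her component in $(N,M-e_i)$. A cycle of $M$ through $e_i$ would be bad, so $e_i$ leaves $A_i$, and it is the only edge of $M$ that does. In both cases $i$ has spare capacity in $M[A_i]$, and
$$x(A_i)=w(M[A_i])+u_i .$$
Define $A_j$ in the same way.

We claim that $A_i$ and $A_j$ are disjoint. This is clear unless a path of $M$ joins $i$ and $j$. Such a path forms a cycle with $ij$, and its interior agents have capacity at least 2. By maximality of $M$, one end, say $i$, is binding. The cycle is not bad, so $b_j=1$. Then $j$ is binding too, and so $b_i=1$. Hence $A_i=\{i\}$ and $A_j=\{j\}$, which proves the claim.

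Thus $M[A_i]\cup M[A_j]\cup\{ij\}$ is a $b$-matching on $A_i\cup A_j$. The core inequality of this coalition gives $u_i+u_j\ge w_{ij}$. ∎

**Example 1.** Take a 4-cycle with unit weights and capacities $1,2,2,2$. By the first half of the proof, $(0,1,1,1)$ is a core imputation with dual factor at least $4/3$.

**Remark 1.** Theorem 1 gives $C(I)=D(I)$ on forests. In particular, the four-agent path used in [Vaz22a] does not separate the two sets for the constrained game. The imputations $(1,0,0,3)$ and $(0,0,1,3)$ listed there come from the optimal dual solution with value 3 on the vertex $v_2$ and value 1 on the edge $(u_1,v_1)$. Example 1 can be used in its place.

### 3.3 The second question: The distance from the core to the dual

**Theorem 2.** *For every instance of maximum degree at most $\Delta$ and every $x\in\mathbb R_+^N$,*
$$\beta(x)\le\lambda(x)\le(1+o(1))\,\Phi(\Delta)\,\beta(x),$$
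*where the $o(1)$ term depends only on $\Delta$ and tends to zero as $\Delta\to\infty$. In particular, every core imputation has dual factor at most $(1+o(1))\Phi(\Delta)$.*

*Proof.* We may assume that $\beta(x)$ is finite and, after replacing $x$ by $\beta(x)x$, that $x$ is safe. Fix $K>1$ and $\tau\ge1$, and let $h=\lceil\log_K\Delta\rceil$. We prove that every fractional coalition satisfies
$$w\cdot f\le\Bigl(2+\bigl(1+\tfrac2\tau\bigr)(\tau K+h)\Bigr)\,x\cdot y . \tag{3}$$
The theorem then follows from Lemma 1, with $\tau=\ln\ln\Delta$ and $K=\ln\Delta/(\ln\ln\Delta)^3$.

Discard the agents with $y_i=0$, since $f$ vanishes on their edges. Orient each remaining edge from a *tail* $i$ to a *head* $j$ so that $y_i\le y_j$. Call it *long* if $y_j\ge\Delta y_i$, and *short* otherwise.

*Long edges.* Let $J_i$ be the set of heads of the long edges with tail $i$. The values $f_{ij}/y_i$, for $j\in J_i$, form a fractional $b$-matching on $J_i\cup\{i\}$. Since $x$ is safe,
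$$\sum_{j\in J_i}w_{ij}f_{ij}\le y_i\bigl(x_i+x(J_i)\bigr)\le x_iy_i+\frac1\Delta\sum_{j\in J_i}x_jy_j .$$
Summing over $i$ shows that the long edges contribute at most $2\,x\cdot y$.

*Short edges.* Let $N_\ell=\{i:K^{\ell-1}<y_i\le K^\ell\}$, and let $E_\ell$ be the set of short edges with head in $N_\ell$. Their tails lie in $N_{\ell-h}\cup\dots\cup N_\ell$. Fix $\ell$ and put $t=\tau K^\ell$. *Activate* each agent $i$ of this union independently with probability $y_i/t$. Let $S$ consist of $N_\ell$ and the active agents.

For $e\in E_\ell$ with tail $i$, set $g_e=f_e/y_i$ if $i$ is active, and $g_e=0$ otherwise. Let $g$ vanish outside $E_\ell$. Then $g$ is supported on $G[S]$, $g\le d$, and $\mathbb E g_e=f_e/t$ on $E_\ell$. However, $g$ may exceed the capacities of some agents.

For $e\in E_\ell$ with tail $i$ and head $j$, define
$$Z_e=\sum_{v\in\{i,j\}}\frac1{b_v}\sum_{\substack{e'\in\delta(v)\\ \mathrm{tail}(e')\ne i}}g_{e'} .$$
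This variable is independent of $g_e$, and $\mathbb E Z_e\le(y_i+y_j)/t\le2/\tau$. The edges with tail $i$ put a load of at most $b_i$ on $i$ and at most $d_e\le b_j$ on $j$. So $g(\delta(v))\le(1+Z_e)b_v$ for both ends $v$ of $e$.

It follows that the values $g_e/(1+Z_e)$ form a fractional $b$-matching of $G[S]$, whose weight is at most $x(S)$. By independence and Jensen's inequality,
$$\sum_{e\in E_\ell}w_ef_e\le\bigl(1+\tfrac2\tau\bigr)\,t\,\mathbb E\,x(S)\le\bigl(1+\tfrac2\tau\bigr)\Bigl(\tau K\sum_{i\in N_\ell}x_iy_i+\sum_{m=\ell-h}^{\ell-1}\ \sum_{i\in N_m}x_iy_i\Bigr).$$
Summing over $\ell$ and adding the long edges gives (3). ∎

**Corollary 1.** *On instances of maximum degree at most $\Delta$, the blocking factor can be approximated within $(1+o(1))\Phi(\Delta)$ by solving one LP of polynomial size.*

**Theorem 3.** *For infinitely many $n$, there is a constrained game with $n$ agents and a core imputation $x$ such that $\lambda(x)\ge(1-o(1))\Phi(n)$.*

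Since all degrees are less than $n$, the bound of Theorem 2 is sharp.

*Proof.* For a large integer $L$, put
$$a=\lceil\ln L\rceil,\qquad\varepsilon=\frac1{aL},\qquad q=6a^2L,\qquad r=L^3 .$$
Let $|U|=rq^L$. The men are the triples $(\ell,s,c)$ with $\ell\in[L]$, $s\in[r]$ and $c\in[q^\ell]$. We call $\ell$ the *level* of the man. For each $\ell$ and $s$, each woman is joined to one man $(\ell,s,c)$, with $c$ chosen uniformly and independently. All weights are 1. Women have capacity $rL$ and men have capacity $r$. Let $x^0$ pay $r$ to each woman and $\varepsilon r$ to each man. Note that $|V|\le2|U|$.

For some outcome of the random choices, the following holds. Whenever $A\subseteq U$ satisfies $|A|/q^\ell\le\varepsilon r/6$ and $B$ is a set of men of level $\ell$, the number of edges between them satisfies
$$e(A,B)\le\varepsilon r\,(|A|+|B|). \tag{4}$$
Indeed, $e(A,B)$ is a sum of independent indicators with mean $|A||B|/q^\ell$, which is at most one sixth of the right side. By the Chernoff bound, (4) fails with probability at most $2^{-\varepsilon r(|A|+|B|)}$. For large $L$ we have $\varepsilon r\ge3\log_2|N|$. A union bound over non-empty $A$ and $B$ gives a failure probability of at most $\sum_{m\ge2}|N|^m|N|^{-3m}<1$. Fix an outcome satisfying (4).

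Consider a coalition with women $A$ and men $B$. We bound the number of matched edges level by level, according to the value of $\mu_\ell=|A|/q^\ell$.

- Level $\ell$ has total capacity $r^2q^\ell$. So the levels with $\mu_\ell\ge ar$ contribute at most $2r|A|/a$ together.
- At most one level has $\varepsilon r/6<\mu_\ell<ar$, because the ends of this interval have ratio $q$. It contributes at most $r|A|$.
- By (4), the remaining levels contribute at most $L\varepsilon r|A|+\varepsilon r|B|$.

Hence $x=(1+3/a)x^0$ is safe.

Now take $f=1$ on all edges, $y=1$ on the women, and $y_j=1+\deg(j)/r$ for each man $j$. This is a fractional coalition with
$$w\cdot f=rL|U|,\qquad x^0\cdot y\le r|U|\,(1+2\varepsilon+1/a).$$
So $\lambda(x)\ge(1-o(1))L$. Lemma 2 turns $x$ into a core imputation of a game with $n$ agents, where $|U|\le n\le3|U|(1+2rL)$. Thus $\ln n=(1+o(1))L\ln L$, which gives $L=(1+o(1))\Phi(n)$. ∎

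## 4 The Third Question: Structures Other than the Dual

**Theorem 4.** *There is a constant $c_0>0$ such that the following problem is NP-hard for every sufficiently large fixed $\Delta$. Given a constrained game with all degrees and capacities at most $\Delta$, and an imputation $x$, distinguish between*
$$\beta(x)\ge c_0\,\Phi(\Delta)\qquad\text{and}\qquad x\in C(I).$$

In the instance of Theorem 3, a fractional coalition profits from all $L$ levels, while an actual coalition profits from about one. We now build an instance in which an actual coalition profits from all levels if a given graph is 3-colorable, and from only a constant number if the graph is far from 3-colorable.

The difficulty is that core membership is a condition on every coalition, however small. So the error in the analysis must be proportional to the size of the coalition. Lemma 4 provides this.

### 4.1 Definitions and Preliminary Facts

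A *constraint graph* $\Gamma$ is a loopless multigraph whose edges are marked *strict* or *free*. A coloring with colors from $\mathbb F_3$ *violates* an edge if the edge is strict and its ends have the same color. Otherwise it *satisfies* the edge.

**Fact 1.** *There are constants $R\in\mathbb N$ and $\gamma,\kappa>0$ for which the following is NP-hard. The input is an $R$-regular constraint graph $\Gamma$ in which at least $\kappa|T|$ edges leave every set $T$ of at most half the vertices. One must distinguish:*

- *Yes: some coloring satisfies all edges.*
- *No: every coloring violates at least a fraction $\gamma$ of the edges.*

This is a standard form of the PCP theorem. Without the expansion condition it holds for 5-regular graphs with only strict edges [FHKS02]. One then adds, as free edges, an explicit regular expander of constant degree on the same vertices [Alo21].

**Definition 6.** A *card* is an edge of $\Gamma$ together with colors on its two ends that satisfy it. A *hand* is a $k$-tuple of cards. A *corner* of a hand is a tuple $v=(v_1,\dots,v_k)$ in which $v_i$ is an end of the $i$-th card. Each hand has $2^k$ corners, and it gives each of them a color vector in $\mathbb F_3^k$.

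In this section, $\mathrm H$ denotes entropy, $\mathrm I$ denotes mutual information, and $\log$ is to base 2.

### 4.2 Soundness for arbitrary sets of hands

**Lemma 3.** *There is $\varepsilon\in(0,1)$, depending only on $R,\gamma,\kappa$, such that the following holds in every No instance. Let $X$ be a random card and $Y$ a random end of $X$, with an arbitrary joint distribution. Let $Z$ be the color that $X$ gives to $Y$. Then*
$$\mathrm H(X\mid Y,Z)\le\log R-\varepsilon+\frac3\varepsilon\Bigl(\mathrm H(Z\mid Y)+1-\mathrm H(Y\mid X)\Bigr).$$

*Proof.* The quantities $\mathrm H(Z\mid Y)$ and $1-\mathrm H(Y\mid X)$ are non-negative. If their sum exceeds $\varepsilon$, the claim follows from $\mathrm H(X\mid Y,Z)\le\log(3R)$. So suppose that both are at most $\varepsilon$, and that $\mathrm H(X\mid Y,Z)>\log R-\varepsilon$. We derive a contradiction for small $\varepsilon$.

Below, $o(1)$ tends to zero with $\varepsilon$, uniformly in $\Gamma$ and in the distribution. *Close* means at total variation distance $o(1)$. Let $F$ be the edge of $X$, let $Y'$ be its other end, and let $Z'$ be the color of $Y'$.

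The number $1-\mathrm H(Y\mid X)$ is the relative entropy of $(X,Y)$ from the pair formed by $X$ and a uniformly chosen end. By Pinsker's inequality, $(X,Y)$ is therefore close to $(X,Y')$.

Let $\sigma(v)$ be a most likely value of $Z$ given $Y=v$, chosen arbitrarily if $\Pr[Y=v]=0$. Then $\Pr[Z\ne\sigma(Y)]\le\mathrm H(Z\mid Y)\le\varepsilon$, and hence $\Pr[Z'\ne\sigma(Y')]=o(1)$. Consequently,
$$\Pr[\sigma\text{ violates }F]=o(1). \tag{5}$$
By Fano's inequality, we also have $\mathrm H(Z'\mid Y')=o(1)$.

Given $Y$ and $Z$, the card $X$ is determined by $F$ and $Z'$. Moreover, $Y'$ is determined by $Y$ and $F$. So $\mathrm H(X\mid Y,Z)\le\mathrm H(F\mid Y)+\mathrm H(Z'\mid Y')$, which gives $\mathrm H(F\mid Y)\ge\log R-o(1)$.

Let $\mu$ be the distribution of $Y$. By Pinsker's inequality, $(Y,F)$ is close to the distribution that gives probability $\mu(v)/R$ to each incident pair $(v,e)$. Since $(Y,F)$ is also close to $(Y',F)$,
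$$\sum_{vv'\in E(\Gamma)}|\mu(v)-\mu(v')|=o(1).$$
Let $m$ be a median of the numbers $\mu(v)$. Applying the expansion condition to the level sets of $\mu$ shows that this sum is at least $\kappa\sum_v|\mu(v)-m|$. As $\mu$ has total mass 1, it is close to uniform. Hence $F$ is close to a uniformly random edge, and (5) contradicts the No case. ∎

Put $\eta=\varepsilon^2/14$, and for $k\ge1$ put
$$\theta=2^{-\eta k},\qquad b_0=R^k .$$

**Definition 7.** Let $A$ be a set of hands. For $v\in V(\Gamma)^k$ and $\alpha\in\mathbb F_3^k$, let $m_v(\alpha)$ be the number of hands in $A$ that have $v$ as a corner and give it the color vector $\alpha$. Put $t_v=\sum_\alpha m_v(\alpha)$, so that $\sum_vt_v=2^k|A|$. The pair $(v,\alpha)$ is *popular* if
$$m_v(\alpha)\ge\theta b_0\qquad\text{and}\qquad t_v\le b_0/\theta .$$
Let $t_v^*$ be the sum of $m_v(\alpha)$ over the popular pairs $(v,\alpha)$.

For instance, if $A$ is the set of all hands that follow one satisfying coloring, then $t_v^*=t_v=b_0$ for every $v$.

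**Lemma 4.** *In a No instance, for every $k\ge1$ and every set $A$ of hands,*
$$\sum_vt_v^*\le\theta\sum_vt_v .$$

*Proof.* Suppose not. Consider the pairs formed by a hand of $A$ and one of its corners, such that the corner and its color vector are popular. There are more than $\theta2^k|A|$ of them. Choose one such pair $(X,Y)$ uniformly at random, and let $Z$ be the color vector that $X$ gives to $Y$.

Given $(Y,Z)$, the hand $X$ is uniform on at least $\theta b_0$ hands. Given $Y$, the vector $Z$ takes at most $\theta^{-2}$ values. Also $\mathrm H(X)\le\log|A|$. Therefore
$$\mathrm H(X\mid Y,Z)\ge k(\log R-\eta),\qquad\mathrm H(Z\mid Y)\le2\eta k,\qquad\mathrm H(Y\mid X)\ge k(1-\eta).$$

We transfer these bounds to single coordinates. Let $W_i=(X_{<i},Y_{>i})$. Since conditioning does not increase entropy, the chain rule gives
$$\sum_i\mathrm H(X_i\mid Y_i,Z_i,W_i)\ge\sum_i\mathrm H(X_i\mid Y,Z,X_{<i})\ge k(\log R-\eta), \tag{6}$$
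$$\sum_i\mathrm H(Y_i\mid X_i,W_i)\ge\sum_i\mathrm H(Y_i\mid X,Y_{>i})\ge k(1-\eta). \tag{7}$$

Each $Z_j$ is a function of $(X_j,Y_j)$. Hence
$$\begin{aligned}\mathrm H(Z_i\mid Y_i,W_i)&=\mathrm H(Z_i\mid Y,X_{<i})+\mathrm I(Z_i;Y_{<i}\mid Y_{\ge i},X_{<i})\\&\le\mathrm H(Z_i\mid Y,Z_{<i})+\mathrm I(X_i;Y_{<i}\mid Y_{\ge i},X_{<i}).\end{aligned}$$
The first terms on the right sum to $\mathrm H(Z\mid Y)\le2\eta k$. By two applications of the chain rule, the second terms sum to
$$\begin{aligned}\sum_i\sum_{j<i}\mathrm I(X_i;Y_j\mid Y_{>j},X_{<i})&=\sum_j\mathrm I(X_{>j};Y_j\mid Y_{>j},X_{\le j})\\&\le\sum_j\bigl(1-\mathrm H(Y_j\mid Y_{>j},X)\bigr)\\&=k-\mathrm H(Y\mid X)\le\eta k .\end{aligned}$$
The first inequality holds because $Y_j$ takes at most two values given $X_j$. Thus
$$\sum_i\mathrm H(Z_i\mid Y_i,W_i)\le3\eta k. \tag{8}$$

Apply Lemma 3 to $(X_i,Y_i)$ conditioned on each value of $W_i$. Average over $W_i$ and sum over $i$. By (6), (7) and (8),
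$$\log R-\eta\le\log R-\varepsilon+12\eta/\varepsilon .$$
This implies $\varepsilon^2\le13\eta$, contrary to the choice of $\eta$. ∎

### 4.3 The reduction

*Proof of Theorem 4.* Let $L\ge2$ be an integer. Choose $q=3^s$ with $2L\le q<6L$, and let $k$ be the least integer for which $\theta\le q^{-L}$. Then $k=O(L\log L)$ and $sL\le k$.

Identify $\mathbb F_3^k$ with the field $\mathbb F$ of order $3^k$. For $\ell\in[L]$ and $a\in\mathbb F$, let $h_{\ell,a}(\alpha)$ be the first $s\ell$ coordinates of $a\alpha$. For $\alpha\ne\alpha'$ and uniformly random $a$, the product $a(\alpha-\alpha')$ is uniform. So
$$\Pr_a\bigl[h_{\ell,a}(\alpha)=h_{\ell,a}(\alpha')\bigr]=q^{-\ell}. \tag{9}$$

Given $\Gamma$, define a game with unit weights, and a vector $x$, as follows.

- The women are the hands. Each has capacity $L6^k$ and is paid $4\cdot6^k$.
- The men are the tuples $(v,\ell,a,c)$ with $v\in V(\Gamma)^k$, $\ell\in[L]$, $a\in\mathbb F$ and $c\in\mathbb F_3^{s\ell}$. Each has capacity $b_0$ and is paid $b_0/L$.
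- A hand is adjacent to $(v,\ell,a,c)$ if $v$ is one of its corners and the color vector $\alpha$ that it gives to $v$ satisfies $h_{\ell,a}(\alpha)=c$.

Each woman has degree $L6^k$, and each man has degree at most $(9R)^k$.

*In a Yes instance, $\beta(x)\ge L/5$.* Let $\sigma$ satisfy all edges. Let $A$ be the set of hands colored according to $\sigma$. Let $B$ be the set of men of the form $(v,\ell,a,h_{\ell,a}(\sigma(v)))$, where $\sigma$ acts on each coordinate of $v$.

All neighbors of $A$ lie in $B$, and each man of $B$ has exactly $b_0$ neighbors in $A$. So the edges between $A$ and $B$ form a $b$-matching of size $Q=L6^k|A|=b_0|B|$. The coalition $A\cup B$ is paid only $4Q/L+Q/L$.

*In a No instance, $x$ is safe.* Consider a coalition with women $A$ and men $B$, and use the notation of Definition 7 for $A$. Let $n_j$ be the number of neighbors of man $j$ in $A$, and put
$$\varphi(n)=\bigl(\min(n,b_0)-b_0/L\bigr)^+ .$$
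Then
$$p(A\cup B)-x(B)\le\sum_{j\in V}\varphi(n_j)=3^k\sum_v\sum_\ell G_{v,\ell},\qquad\text{where }G_{v,\ell}=\mathbb E_a\sum_c\varphi(n_{(v,\ell,a,c)}).$$
Since $x(A)=4\cdot3^k\sum_vt_v$, it suffices to prove
$$\sum_v\sum_\ell G_{v,\ell}\le4\sum_vt_v. \tag{10}$$
Fix $v$. For each $\ell$ and $a$, the $q^\ell$ numbers $n_c=n_{(v,\ell,a,c)}$ sum to $t_v$. We divide the levels into three kinds.

(i) Suppose that $q^\ell b_0<t_v$. We have $G_{v,\ell}\le q^\ell b_0$, so these levels contribute at most $2t_v$ together.

(ii) Suppose that $q^\ell b_0/(2L)<t_v\le q^\ell b_0$. There is at most one such level, since $q\ge2L$. It contributes at most $t_v$.

(iii) Suppose that $t_v\le q^\ell b_0/(2L)$. Then $t_v\le b_0/\theta$, so every unpopular pair $(v,\alpha)$ has $m_v(\alpha)<\theta b_0$. Let $n'_c$ be the part of $n_c$ that comes from unpopular pairs. Its average over $c$ is
$$\nu=\frac{t_v-t_v^*}{q^\ell}\le\frac{b_0}{2L}.$$
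We use the inequality $(z-\rho)^+\le z^2/(4\rho)$ with $\rho=b_0/(2L)$, and obtain
$$\varphi(n_c)\le(n_c-n'_c)+\Bigl(n'_c-\nu-\frac{b_0}{2L}\Bigr)^+\le(n_c-n'_c)+\frac L{2b_0}(n'_c-\nu)^2 .$$
By (9),
$$\mathbb E_a\sum_c(n'_c-\nu)^2=(1-q^{-\ell})\sum_{\alpha:\,(v,\alpha)\text{ unpopular}}m_v(\alpha)^2\le\theta b_0t_v .$$
Hence $G_{v,\ell}\le t_v^*+L\theta t_v/2$ for each level of this kind.

Sum over all levels and all $v$, and apply Lemma 4. The left side of (10) is at most $(3+L\theta+L^2\theta/2)\sum_vt_v$. Since $\theta\le(2L)^{-2}$, inequality (10) follows.

Finally, apply Lemma 2. It gives an imputation that has blocking factor at least $L/5$ in the Yes case and lies in the core in the No case. All degrees and capacities are at most $2^{O(L\log L)}$. This is at most $\Delta$ if $L=\lfloor c_1\Phi(\Delta)\rfloor$ for a small enough absolute constant $c_1>0$. The construction takes time $|V(\Gamma)|^{O(k)}$, which is polynomial for fixed $\Delta$. ∎

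**Corollary 2.** *Let $\mathcal P$ be a property of pairs $(I,x)$ that belongs to NP and holds whenever $x$ is a rational core imputation of a constrained game $I$ with rational weights. Unless NP = co-NP, for every sufficiently large $\Delta$, the property also holds for some instance of maximum degree at most $\Delta$ and some imputation with $\beta(x)\ge c_0\Phi(\Delta)$.*

*Proof.* Otherwise, the reduction from satisfiability given by Theorem 4 would produce a pair with property $\mathcal P$ exactly when the formula is unsatisfiable. This would put unsatisfiability in NP. ∎

Corollary 2 applies, for example, to every linear or mixed integer extended formulation that contains the core and can be written down in polynomial time. By Theorem 2, the system (1), (2) with $\lambda=(1+o(1))\Phi(\Delta)$ is such a formulation, and it meets the bound of the corollary up to a constant factor.

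**Corollary 3.** *Fix $\zeta>0$. Unless NP has quasi-polynomial time algorithms, no polynomial time algorithm distinguishes core imputations of constrained games with $n$ agents from imputations with $\beta(x)\ge(\log n)^{1-\zeta}$.*

*Proof.* Let $m=|V(\Gamma)|$, and run the reduction with $L=\lceil(\log m)^a\rceil$ for a constant $a$. It takes quasi-polynomial time, and $\log n=O((\log m)^{a+1}\log\log m)$. If $a$ is large enough in terms of $\zeta$, then $L/5\ge(\log n)^{1-\zeta}$ for all large $m$. ∎

## 5 The Core of the Unconstrained Bipartite $b$-Matching Game

In this section $d_{ij}=\min(b_i,b_j)$. These bounds are redundant in the primal LP, and the LP used for this game in [Vaz22a] omits them. Their dual variables matter, however. Take one edge of weight 1 whose ends have capacities $m$ and 1. Without edge variables, the core imputation $(1,0)$ needs $\lambda=m$ in (2). With them, it has dual factor 1.

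**Theorem 5.** *In the unconstrained game, with the dual of Definition 3, we have $\lambda(x)\le2\beta(x)$ for every $x\in\mathbb R_+^N$. There are core imputations whose dual factors are arbitrarily close to 2.*

*Proof.* As before, assume that $x$ is safe. Put $r_j=x_j/b_j$, and order the agents by non-decreasing capacity. Fix an agent $i$, and let $J$ be the set of her neighbors that precede her. For $j\in J$ we have $d_{ij}=b_j$, and we put $s_j=w_{ij}-r_j$.

If $T\subseteq J$ and $b(T)\le b_i$, then $i$ can be matched to every agent of $T$ up to that agent's capacity. Safety gives
$$\sum_{j\in T}b_js_j\le x_i. \tag{11}$$

List the agents $j\in J$ with $s_j>r_i$ in non-increasing order of $s_j$. Let $T$ be the longest initial segment of this list with $b(T)\le b_i$. If $T$ is the whole list, put $u_i=r_i$. Otherwise put $u_i=s_{j^*}$, where $j^*$ is the next agent on the list. Put $c_{ij}=s_j-u_i$ for $j\in T$, and $c_{ij}=0$ for all other neighbors $j$.

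Do this for every $i$. We always have $u_j\ge r_j$, and $u_i+c_{ij}\ge w_{ij}-r_j$ whenever $j$ precedes its neighbor $i$. So (1) holds. The charge to $i$ is
$$\sum_{j\in T}b_js_j+\bigl(b_i-b(T)\bigr)u_i .$$
The first term is at most $x_i$ by (11). If $T$ is the whole list, the second term is at most $b_ir_i=x_i$. Otherwise it is at most $b_{j^*}s_{j^*}$, which is at most $x_i$ by (11) applied to $\{j^*\}$. This proves the upper bound.

For the lower bound, let $m\ge2$. Take layers $0,\dots,m$ of $m$ agents each, and join consecutive layers completely. An agent in layer $\ell$ has capacity $b_\ell=m^{2(m-\ell)}$ and is paid $x_\ell=m^{-\ell}$. Edges between layers $\ell-1$ and $\ell$ have weight $(2-1/m)x_\ell/b_\ell$.

Let $\ell$ be the first layer that a non-empty coalition $S$ meets, and let $S'$ be the part of $S$ in later layers. Assigning each edge to its end in the later layer shows that $p(S)\le(2-1/m)x(S')$. Also $x(S')\le m^{1-\ell}/(m-1)$. Hence
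$$p(S)-x(S)\le(1-1/m)\,x(S')-m^{-\ell}\le0,$$
so $x$ is safe.

Put $y=m^\ell$ on layer $\ell$, and $f=b_\ell m^\ell/(m+1)$ on each edge between layers $\ell-1$ and $\ell$. Such an edge satisfies $f\le b_\ell m^{\ell-1}$. The load on an agent of layer $\ell$ is at most
$$\frac{m\,b_\ell m^\ell+m\,b_{\ell+1}m^{\ell+1}}{m+1}=b_\ell m^\ell .$$
So $(y,f)$ is a fractional coalition, and
$$\frac{w\cdot f}{x\cdot y}=\frac{m^3(2-1/m)/(m+1)}{m(m+1)}=\frac{m(2m-1)}{(m+1)^2}.$$
This tends to 2. Lemmas 1 and 2 complete the proof. ∎

**Theorem 6.** *In the unconstrained game, it is NP-hard to distinguish an imputation with $\beta(x)\ge6/5$ from a core imputation.*

*Proof.* We use Feige's reduction for maximum coverage [Fei98, proof of Theorem 5.3]. The input is a family of sets of size $s$ in a universe of size $ks$. Since $0.64>1-1/e$, it is NP-hard to decide whether $k$ of the sets partition the universe, or every choice of at most $k$ sets covers at most $0.64\,ks$ elements.

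Each set becomes a woman of capacity $21s$, who is paid $20s$. Each element becomes a man of capacity 1, who is paid nothing. He is joined by edges of weight 20 to the sets that contain him. One further man, the *root*, has capacity $20ks$ and is paid $40ks/3$. He is joined to every set by an edge of weight 1.

If $k$ sets partition the universe, then these sets and all the men have worth $40ks$ and are paid $100ks/3$. So the blocking factor is at least $6/5$.

In the other case, consider a coalition containing $j$ sets, which together cover $m$ elements.

- Without the root, its worth is at most $20sj$.
- With the root and $j\le k$, its worth is at most $21sj+19m\le20sj+13.16\,ks$.
- With the root and $j>k$, we have $m\le0.64\,ks+(j-k)s$. So its worth is at most $20ks+20m\le20sj+12.8\,ks$.

In each case the coalition is paid at least its worth, so the vector is safe. Now apply Lemma 2. ∎

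## 6 Discussion

Theorem 4 matches Theorem 2 only up to a constant factor. Is the NP-hardness threshold exactly $(1+o(1))\Phi(\Delta)$? It is also open whether Corollary 3 can be strengthened to NP-hardness of a factor $\Omega(\Phi(n))$.

Our lower bounds for the constrained game use capacities that grow with $\Delta$, and Lemma 2 introduces edges of very different weights. It would be interesting to know the threshold for a fixed capacity such as 3, and for games with unit weights.

For the unconstrained game, the threshold lies between $6/5$ and 2. Theorem 5 shows that the dual considered here cannot improve on 2. We do not know whether another efficiently verifiable structure can.

## References

[Alo21] N. Alon. Explicit expanders of every degree and size. *Combinatorica* 41, 2021.

[BBJ+23] M. Benedek, P. Biró, M. Johnson, D. Paulusma and X. Ye. The complexity of matching games: A survey. *Journal of Artificial Intelligence Research* 77, 2023.

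[BHIM10] M. Bateni, M. Hajiaghayi, N. Immorlica and H. Mahini. The cooperative game theory foundations of network bargaining games. *ICALP*, 2010.

[BKPW18] P. Biró, W. Kern, D. Paulusma and P. Wojuteczky. The stable fixtures problem with payments. *Games and Economic Behavior* 108, 2018.

[Cha00] M. Charikar. Greedy approximation algorithms for finding dense components in a graph. *APPROX*, 2000.

[CJMM24] D. Chakraborti, O. Janzer, A. Methuku and R. Montgomery. Regular subgraphs at every density. arXiv:2411.11785, 2024.

[DFHS08] E. Demaine, U. Feige, M. Hajiaghayi and M. Salavatipour. Combination can be hard: Approximability of the unique coverage problem. *SIAM Journal on Computing* 38, 2008.

[DP94] X. Deng and C. Papadimitriou. On the complexity of cooperative solution concepts. *Mathematics of Operations Research* 19, 1994.

[DS14] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

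[EK01] K. Eriksson and J. Karlander. Stable outcomes of the roommate game with transferable utility. *International Journal of Game Theory* 29, 2001.

[Fei98] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM* 45, 1998.

[FHKS02] U. Feige, M. Halldórsson, G. Kortsarz and A. Srinivasan. Approximating the domatic number. *SIAM Journal on Computing* 32, 2002.

[GL17] V. Guruswami and E. Lee. Nearly optimal NP-hardness of unique coverage. *SIAM Journal on Computing* 46, 2017.

[GTV25] R. R. Gangam, S. Taherijam and V. V. Vazirani. On the core of the $b$-matching game. arXiv:2502.01914, 2025.

[Owe75] G. Owen. On the core of linear production games. *Mathematical Programming* 9, 1975.

[PRS95] L. Pyber, V. Rödl and E. Szemerédi. Dense graphs without 3-regular subgraphs. *Journal of Combinatorial Theory, Series B* 63, 1995.

[Pyb85] L. Pyber. Regular subgraphs of dense graphs. *Combinatorica* 5, 1985.

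[Raz98] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing* 27, 1998.

[SLG01] J. Sánchez-Soriano, M. A. López and I. García-Jurado. On the core of transportation games. *Mathematical Social Sciences* 41, 2001.

[Sot92] M. Sotomayor. The multiple partners game. In *Equilibrium and Dynamics: Essays in Honour of David Gale*, 1992.

[SS71] L. S. Shapley and M. Shubik. The assignment game I: The core. *International Journal of Game Theory* 1, 1971.

[SV24] L. Sanità and L. Verberk. A note on the core of 2-matching games. arXiv:2411.19227, 2024.

[TW20] H. Tyagi and S. Watanabe. Strong converse using change of measure arguments. *IEEE Transactions on Information Theory* 66, 2020.

[Vaz22a] V. V. Vazirani. New characterizations of core imputations of matching and $b$-matching games. arXiv:2202.00619, 2022.

[Vaz22b] V. V. Vazirani. The general graph matching game: Approximate core. *Games and Economic Behavior* 132, 2022.

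[XLF21] H. Xiao, T. Lu and Q. Fang. Approximate core allocations for multiple partners matching games. arXiv:2107.01442, 2021.
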